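# Pricing Internal Noise in Linear-Quadratic Control via Equivalent Internal Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of sensorimotor control often place noise inside the state estimator. Yet very different filter and control gains can generate identical behavior without this noise while being unequally exposed to it. We ask which of these internal representations the noise selects, how much the choice saves, and whether it can be computed. We answer for linear time-invariant tasks with additive noise, allowing arbitrary time-varying gains.

First, let the internal noise level $\nu$ vanish over horizons much longer than $1/\nu$. For almost every stabilizable and detectable task with positive definite costs and covariances, we determine the first-order optimal cost and the limiting gains. They come from a minimum-norm solution of a nonsymmetric Riccati equation. The limit need not be the Kalman filter, because estimator and regulator can exchange poles.

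Second, if the internal noise covariance is at most $\nu$ times the process noise covariance, ignoring internal noise loses at most a factor $1+\nu$. For every fixed $\nu>0$, guaranteeing any smaller constant factor is strongly NP-hard, even for stable plants with isotropic noise and perfect sensors.

## 1 Introduction

An agent that controls a partially observed system acts on an internal variable, usually interpreted as an estimate of the state. Todorov [1] added noise to this variable, together with multiplicative motor and sensory noise. The result is known as the Linear-Quadratic-Multiplicative-Internal (LQMI) problem. Damiani et al. [2] found that the original solution is suboptimal under internal noise. Moreno-Bote, Damiani and Grytskyy [3] then derived a fast coordinate-descent method. They also proved that a critical point with estimation error orthogonal to the internal variable exists only when internal noise is absent.

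This suggests that the Kalman filter is gradually deformed as internal noise grows, and that a good algorithm can follow the deformation. However, the same behavior can be produced by internal variables with very different meanings, and internal noise breaks the tie between them. **Which representation does it select, and can that representation be found?**

**Limitations of Existing Results** The methods of [1, 2, 3] are local and give no bound on their distance from the optimum. It is classical that a time-invariant compensator can have several observer-based realizations, indexed by solutions of a nonsymmetric Riccati equation [4, 5]. That algebraic fact does not say what optimal time-varying gains do under noise. The theory of roundoff noise optimizes over state coordinates under scaling constraints, without preserving the observer form [6]. Within the observer form, Majumdar et al. [7] reduce quantization errors by heuristic search, and Duan et al. [8] exhibit suboptimal stationary points for a transient cost.

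The closest complexity results also leave the question open. Full-order continuous-time LQG control has no spurious local minima [9], whereas static output-feedback stabilization is NP-hard [10, 11]. In the LQMI problem the controller has full order, and with additive noise stabilization is easy.

**Contributions** We extend the realizations of [4, 5] to a symmetry of time-varying gains. For generic additive tasks with positive definite data, we prove that this symmetry determines the long-horizon optimum under weak internal noise. We then find the exact polynomial-time approximation threshold, $1+\nu$, for additive tasks with relative internal noise at most $\nu$. The classical solution attains it. Unless P = NP, no efficient algorithm always recovers a fixed fraction of the improvement that is available over that solution.

Sec. 2 sets up the problem, Sec. 3 gives the results, and Sec. 4 solves examples. The longer proofs are in the Appendix.

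## 2 Linear Control With Internal Noise: Problem Formulation

We use the model of [1, 3] with time-invariant data. The state $x_t\in\mathbb R^m$ and the observation obey

$$x_{t+1}=Ax_t+Bu_t+\xi_t+\sum\nolimits_i\varepsilon_t^iC_iu_t,\qquad y_t=Hx_t+\omega_t+\sum\nolimits_j\rho_t^jD_jx_t. \tag{1}$$

The internal variable $z_t\in\mathbb R^m$ and the control obey

$$z_{t+1}=M_tz_t+K_ty_t+\eta_t,\qquad u_t=L_tz_t,\qquad M_t=A+BL_t-K_tH. \tag{2}$$

We take $x_0=z_0=0$. All noises are centered, with finite covariance, and independent across sources and times. The additive ones have covariances $\Sigma_\xi$, $\Sigma_\omega$ and $\Sigma_\eta=\nu\Sigma$. For $Q,R\succeq0$, define

$$C(L,K;\nu)=\sum_{t=0}^T\mathbb E\big[x_t^\top Qx_t+u_t^\top Ru_t\big],\qquad C^*(\nu)=\inf_{L,K}C(L,K;\nu). \tag{3}$$

The infimum is over all gain sequences, with no bound on their size.

Let $V_t(x,z)$ be the expected cost from $t$ to $T$ when the system starts at $(x,z)$ with the additive noises switched off. This is a positive semidefinite quadratic form. Write $V_t(0,z)=z^\top\Omega_tz$ with $\Omega_t$ symmetric. Superposing the responses to the additive noises gives

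$$C(L,K;\nu)=\sum_{t=1}^T\mathbb E\big[V_t(\xi_{t-1},0)+V_t(0,K_{t-1}\omega_{t-1})\big]+\nu\sum_{t=1}^T\operatorname{tr}(\Omega_t\Sigma). \tag{4}$$

In particular, $C^*(\nu)\ge C^*(0)$.

**The Classical Solution** A task is *additive* if all $C_i$ and $D_j$ vanish. Its *classical gains* $(L^\circ,K^\circ)$ are the finite-horizon regulator and Kalman predictor gains for $\nu=0$, with pseudoinverses where needed. We write $C^\circ(\nu)=C(L^\circ,K^\circ;\nu)$.

Let $S_t$ solve the regulator Riccati recursion with $S_{T+1}=0$, and let $W_t=R+B^\top S_{t+1}B$. We use two standard completions of squares [12]. On any noise-free trajectory, the cost from time $t$ is

$$x_t^\top S_tx_t+\sum_{s=t}^T\big|W_s^{1/2}(u_s-L_s^\circ x_s)\big|^2. \tag{5}$$

If $\hat x_t$ is the Kalman predictor driven by the actual controls and observations, then

$$C(L,K;0)=C^*(0)+\sum_{t=0}^T\mathbb E\big|W_t^{1/2}d_t\big|^2,\qquad d_t=u_t-L_t^\circ\hat x_t. \tag{6}$$

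An additive task is *regular* if $Q,R,\Sigma_\xi,\Sigma_\omega,\Sigma\succ0$, $(A,B)$ is stabilizable, and $(A,H)$ is detectable. Both Riccati recursions then converge geometrically [13]. Hence $L_t^\circ\to\bar L$ as $T-t\to\infty$ and $K_t^\circ\to\bar K$ as $t\to\infty$. These limits are stabilizing, and $C^*(0)=T\bar c+O(1)$, where $\bar c$ is their stationary cost per step.

## 3 Selecting an Internal Representation

### 3.1 A Symmetry of the Control and Filter Gains

Multiplying $z_t$ by a large number would make internal noise negligible, but it would generally destroy the form of $M_t$ in Eq. 2. We look for changes of coordinates that preserve this form.

Given gains $(L,K)$ and invertible matrices $P_0,\dots,P_T$, put $L_t'=L_tP_t$ and $K_t'=P_{t+1}^{-1}K_t$. The new matrix $M_t'$ satisfies $P_{t+1}M_t'=M_tP_t$ exactly when

$$P_{t+1}(A+BL_tP_t)=K_tH+M_tP_t. \tag{7}$$

In that case the new internal variable $z_t'$ satisfies

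$$P_{t+1}z_{t+1}'=M_t(P_tz_t')+K_ty_t+P_{t+1}\eta_t,\qquad u_t=L_t(P_tz_t').$$

Comparison with Eq. 2 establishes a time-varying form of the construction in [4, 5].

**Proposition 1.** *Let invertible matrices $P_t$ satisfy Eq. 7. With or without multiplicative noise, the gains $(L',K')$ driven by $\eta_t$ generate the same states, observations and controls as $(L,K)$ driven by $P_{t+1}\eta_t$. With $\Omega_t$ computed for $(L,K)$,*

$$C(L',K';\nu)=C(L,K;0)+\nu\sum_{t=1}^T\operatorname{tr}(\Omega_tP_t\Sigma P_t^\top). \tag{8}$$

The identity always solves Eq. 7, but other solutions may be much smaller.

### 3.2 The Limit of Vanishing Internal Noise

For a regular task, define

$$\bar M=A+B\bar L-\bar KH,\qquad \mathcal A=\begin{pmatrix}A&B\bar L\\ \bar KH&\bar M\end{pmatrix}.$$

The eigenvalues of $\mathcal A$ are the $m$ regulator poles and the $m$ estimator poles. Let $v^\top\bar\Omega v$ be the infinite-horizon cost of the noise-free trajectory of $(\bar L,\bar K)$ from $(x,z)=(0,v)$. Let $\mathcal P$ be the set of real solutions, invertible or not, of

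$$P(A+B\bar LP)=\bar KH+\bar MP. \tag{9}$$

We call the task *generic* if it meets two conditions.

- **(G1)** $(\bar M,\bar K)$ is controllable and $(\bar M,\bar L)$ is observable.
- **(G2)** The eigenvalues of $\mathcal A$ are nonzero and simple, and only conjugate pairs share a modulus. The arguments of those in the open upper half-plane, together with $\pi$, are rationally independent.

Lebesgue-almost every regular task is generic (Appendix A.1).

Eq. 9 says that the graph $\{(x,Px)\}$ is invariant under $\mathcal A$. For a generic task, $\mathcal P$ therefore has at most $\binom{2m}{m}$ elements. Each assigns a different set of $m$ poles to the regulator matrix $A+B\bar LP$, and $P=I$ is the classical assignment. Define

$$\kappa=\min_{P\in\mathcal P}\operatorname{tr}(\bar\Omega P\Sigma P^\top). \tag{10}$$

**Theorem 1.** *Fix a generic regular task. Let $\nu\to0$ and $T\to\infty$ with $\nu T\to\infty$.*

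*(a) The optimal cost is $C^*(\nu)=T\big(\bar c+\kappa\nu+o(\nu)\big)$.*

*(b) Take any gains of cost $C^*(\nu)+o(\nu T)$, and fix $\delta>0$. At all but $o(T)$ times $t$, some minimizer $P$ in Eq. 10 satisfies $\|L_t-\bar LP\|\le\delta$ and, if $P$ is invertible, $\|K_t-P^{-1}\bar K\|\le\delta$.*

The proof is in Appendices A.2 and A.3. The main work is the lower bound, which must cover gains that oscillate or grow without bound.

**Orthogonality Need Not Return** For invertible $P$, the limiting gains without internal noise give $z=P^{-1}\hat x$ in steady state. Thus

$$\mathbb E[xz^\top]=P\,\mathbb E[zz^\top].$$

The orthogonality principle is the case $P=I$. It was shown in [3] to fail at positive noise. By Theorem 1, its failure can remain of order one in the zero-noise limit, as the example in Sec. 4 shows.

### 3.3 A Sharp Approximation Threshold and Other Notes

We now allow any $\nu>0$ and ask how much optimization can save. Consider an additive task with $\Sigma\preceq\Sigma_\xi$, so that $\nu$ bounds internal noise relative to process noise.

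On a noise-free trajectory of the classical gains, the error $e=x-z$ evolves autonomously, and $u_s-L_s^\circ x_s=-L_s^\circ e_s$. The starting points $(v,0)$ and $(0,v)$ have opposite errors, so Eq. 5 gives $V_t(0,v)\le V_t(v,0)$. In Eq. 4, the internal noise term is therefore at most $\nu$ times the process noise term. Hence

$$C^\circ(\nu)\le(1+\nu)C^*(0)\le(1+\nu)C^*(\nu). \tag{11}$$

For complexity statements, the data are rational and $T$ is written in unary. The classical gains are then computable in polynomial time, since the Riccati iterates are Schur complements of rational matrices of polynomial size. This proves part (a) of the next theorem.

**Theorem 2.** *Fix a rational $\nu>0$, and consider additive tasks with $\Sigma\preceq\Sigma_\xi$.*

*(a) Gains of cost at most $(1+\nu)C^*(\nu)$ can be computed in polynomial time.*

*(b) For every constant $\gamma\in(1,1+\nu)$, it is strongly NP-hard to approximate $C^*(\nu)$ within a factor $\gamma$, or to find gains within that factor.*

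*(c) For every constant $\theta\in(0,1)$, it is strongly NP-hard to find gains satisfying*

$$C^\circ(\nu)-C(L,K;\nu)\ge\theta\big(C^\circ(\nu)-C^*(\nu)\big).$$

*Parts (b) and (c) hold with $A$ nilpotent, $H=\Sigma=\Sigma_\xi=I$, $\Sigma_\omega=0$, and diagonal $Q,R\succeq0$. They also hold if only constant gains are allowed.*

Appendix A.4 gives a reduction from 3-SAT. If the formula is satisfiable, some gains reproduce the classical behavior exactly at $\nu=0$ while avoiding nearly all the cost of internal noise. If it is not, no gains avoid more than a small fraction of that cost.

**Long Horizons and Regular Tasks** The reduction works for every sufficiently long horizon, so it also applies to average cost per step. Part (b) persists for regular tasks, with ordinary in place of strong NP-hardness (Appendix A.4).

**Multiplicative Noise** Additive tasks are LQMI instances. The hardness statements therefore apply to every algorithm for the full LQMI problem, including any polynomial-time use of the method of [3].

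## 4 Worked Examples

**Exchange of Estimation and Control** Take a regular task in which all variables are scalar and $A,B,H\ne0$. Put $\alpha_c=B^2Q/R$ and $\alpha_f=H^2\Sigma_\xi/\Sigma_\omega$. The two Riccati equations give

$$-B\bar L=A\varphi(\alpha_c),\qquad \bar KH=A\varphi(\alpha_f),$$

where $\varphi(\alpha)=s/(1+s)$ and $s>0$ solves $\alpha=s\big(1-A^2/(1+s)\big)$. The function $\varphi$ is strictly increasing with values in $(0,1)$. The task is thus generic whenever $\alpha_c\ne\alpha_f$.

Eq. 9 factors as $(P-1)(B\bar LP+\bar KH)=0$, so

$$\mathcal P=\{1,\ \varphi(\alpha_f)/\varphi(\alpha_c)\}.$$

If $\alpha_f>\alpha_c$, the limit in Theorem 1 is the classical solution. If $\alpha_f<\alpha_c$, the estimator and regulator exchange poles.

For example, let $A=B=H=Q=\Sigma_\xi=1$, $R=2$ and $\Sigma_\omega=90$. The classical stationary gains are $(L,K)=(-0.5,0.1)$. Vanishing internal noise selects $(-0.1,0.5)$. The internal variable is then five times the Kalman estimate, and the first-order price of internal noise is 25 times smaller. For $|A|\le1$, this ratio is unbounded as $\alpha_f\to0$.

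**Finite Noise Levels** Consider any scalar task with $R,\Sigma>0$, including one with multiplicative noise. For constant gains with $BL,KH\ne0$, the number $P=-KH/(BL)$ solves Eq. 7. By Eq. 8, constant gains with $0<|KH|<|BL|$ are strictly suboptimal for every $\nu>0$. The exchange raises the magnitude of the filter gain and lowers that of the control gain. This is the direction observed numerically in the arm models of [3], although we do not prove that it is the mechanism there.

**Oscillating Gains** Theorem 1 fails without its hypotheses. Let $A=B=H=Q=\Sigma_\xi=\Sigma=1$ and $R=\Sigma_\omega=0$, so that $(\bar L,\bar K)=(-1,1)$. Eq. 7 becomes $(1-P_{t+1})(1-P_t)=0$. Its only constant solution is $1$, but $1,p,1,p,\dots$ is a solution for every $p\ne0$. Letting $p\to0$ halves the long-run price of internal noise.

## 5 Conclusions

Internal noise selects among representations that are behaviorally equivalent without it. For generic regular tasks, weak noise and long horizons, the selected representation is a minimum-norm solution of Eq. 9, which need not be the Kalman estimate. For additive tasks with relative noise level $\nu$, optimization can improve on the classical solution by at most a factor $1+\nu$. This factor can be approached, but guaranteeing any fixed share of the improvement is NP-hard.

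**Limitations and Future Work** Theorem 1 does not cover multiplicative noise, resonant poles, or horizons of order $1/\nu$ or shorter. Theorem 2 concerns the worst case in growing dimension. Its instances have polynomially bounded entries but amplify signals exponentially along a cascade, so they do not conflict with the good empirical performance in [3]. The threshold for plants with bounded amplification remains open.

## A Appendix

### A.1 Almost Every Regular Task Is Generic

For fixed dimensions, the regular tasks form an open set. This set is connected: replacing $A$ by $sA$, $0\le s\le1$, preserves regularity, and the regular tasks with $A=0$ form a convex set. The stabilizing Riccati solutions are real-analytic in the data, by the implicit function theorem.

Condition (G2) holds if the poles are nonzero and satisfy no relation $\prod_i\lambda_i^{n_i}=1$ with $0\ne n\in\mathbb Z^{2m}$. For a fixed $n$, clear denominators and multiply the resulting differences over all orderings of the poles. This gives a polynomial in the entries of $\mathcal A$ that vanishes whenever the relation holds. A zero pole and the failure of (G1) are also given by analytic equations. It suffices to show that none of these countably many equations holds identically.

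Take $A=\operatorname{diag}(a_i)$ with distinct $a_i\in(0,1)$. Let the first column of $B$ and the first row of $H$ consist of ones, with all other entries zero. Take $R=I$, $\Sigma_\omega=I$, $Q=\operatorname{diag}(q_i)$ and $\Sigma_\xi=\operatorname{diag}(s_i)$. Put $b_i=a_i/(1-a_i^2)$.

To first order in $(q,s)$, the first row of $\bar L$ is $(-b_iq_i)_i$ and the first column of $\bar K$ is $(b_is_i)_i$. The poles are $a_i-b_iq_i$ and $a_i-b_is_i$ to the same order. By the inverse function theorem, small positive $(q,s)$ produce an open set of pole vectors, so no pole equation holds identically. Finally, if $q_i=s_i=\delta\to0$, then $(\bar M,\bar K/\delta,\bar L/\delta)$ tends to a controllable and observable triple. So (G1) holds for small $\delta$. ∎

### A.2 Stationary Solutions of the Riccati Recursion

**Lemma 1.** *Assume (G2). Let $(P_t)_{t\in\mathbb Z}$ be a stationary random sequence with $\mathbb E\|P_0\|^2<\infty$ and*

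$$P_{t+1}(A+B\bar LP_t)=\bar KH+\bar MP_t. \tag{12}$$

*Then, almost surely, $P_t=P_0\in\mathcal P$ for all $t$.*

*Proof.* We use the classical picture of a Riccati equation as a linear action on subspaces, whose recurrent orbits lie on tori [14].

By (G2), $\mathbb R^{2m}$ is a direct sum of invariant lines and planes $\mathcal E_a$, orthogonal in a suitable inner product. In that inner product $\mathcal A=\mathcal D\mathcal U=\mathcal U\mathcal D$. Here $\mathcal D$ multiplies the $\mathcal E_a$ by distinct positive numbers, while $\mathcal U$ is $\pm1$ on each line and a rotation on each plane.

Let $\mathcal V_t$ be the graph of $P_t$. Since $\mathcal A$ is invertible, Eq. 12 gives $\mathcal V_{t+1}=\mathcal A\mathcal V_t$. By Poincaré recurrence, $\mathcal V_0$ is almost surely a limit point of its forward orbit.

Expand its Plücker vector in the eigenspaces of $\wedge^m\mathcal D$. The map $\wedge^m\mathcal U$ acts isometrically on each of them. The normalized orbit therefore approaches the eigenspace with the largest eigenvalue present in the expansion. Recurrence forces the vector to lie in that eigenspace. Hence $\mathcal D\mathcal V_0=\mathcal V_0$, and

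$$\mathcal V_0=\bigoplus\nolimits_a(\mathcal V_0\cap\mathcal E_a).$$

The law of $\mathcal V_0$ is consequently invariant under $\mathcal U$, and under the closure of its powers. By (G2) and Kronecker's theorem applied to $\mathcal U^2$, this closure contains every rotation $\mathcal U_\phi$ of a single plane $\mathcal E_a$.

Set $F(\mathcal V)=\|P\|^2$ if $\mathcal V$ is the graph of $P$, and $F(\mathcal V)=\infty$ otherwise. Invariance and Tonelli's theorem give

$$\int_0^{2\pi}F(\mathcal U_\phi\mathcal V_0)\,d\phi<\infty\quad\text{almost surely.} \tag{13}$$

Suppose $\mathcal V_0$ meets this plane in a line. Then $\mathcal U_\phi\mathcal V_0$ has a basis matrix $\binom{X_\phi}{Y_\phi}$ in which only one column rotates. That column changes sign after a half-turn, so $\det X_{\phi_0}=0$ for some $\phi_0$. Choose $v\ne0$ with $X_{\phi_0}v=0$. Then $Y_{\phi_0}v\ne0$, and near $\phi_0$,

$$F(\mathcal U_\phi\mathcal V_0)\ge\frac{|Y_\phi v|^2}{|X_\phi v|^2}\ge\frac{k}{|\phi-\phi_0|^2}$$

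for some $k>0$. This contradicts Eq. 13. So $\mathcal V_0$ is almost surely a sum of whole spaces $\mathcal E_a$, and is invariant under $\mathcal A$. ∎

### A.3 Proof of Theorem 1

**Upper Bound** For a matrix $P_0$, write $\mathcal A^t\binom{I}{P_0}=\binom{X_t}{Y_t}$. Whenever the inverses exist, $P_t=Y_tX_t^{-1}$ solves Eq. 12. The polynomial $\prod_{t\le T}\det X_t\det Y_t$ in $P_0$ is not identically zero, because $P_0=I$ gives $X_t=Y_t=(A+B\bar L)^t$.

If $P_0=P\in\mathcal P$, then $X_t=(A+B\bar LP)^t$ is invertible and $P_t=P$. Perturbing $P_0$ thus yields invertible solutions arbitrarily close to $P$ on $0,\dots,T$.

For the constant gains $(\bar L,\bar K)$, the covariance increases from zero to its stationary value. Hence $C(\bar L,\bar K;0)\le T\bar c$. Also $\Omega_t\preceq\bar\Omega$. Proposition 1 now gives

$$C^*(\nu)\le T(\bar c+\kappa\nu). \tag{14}$$

**Lower Bound** Take gains of cost $C^*(\nu)+o(\nu T)$. Eqs. 4, 6 and 14, with $W_t\succeq R\succ0$ and $\nu T\to\infty$, imply

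$$\frac1T\sum_t\mathbb E|d_t|^2\to0,\qquad \limsup\frac1T\sum_{t=1}^T\operatorname{tr}(\Omega_t\Sigma)\le\kappa. \tag{15}$$

Here $d_t$ is evaluated with internal noise switched off. Let $\tau$ be uniform on $\{1,\dots,T\}$. Any fixed window around $\tau$ lies inside the horizon with probability tending to one. For $j\ge0$ and $t>s$, define

$$h_t^j=L_{t+j}M_{t+j-1}\cdots M_t,\qquad \mu_{t,s}=L_tM_{t-1}\cdots M_{s+1}K_s.$$

These are the controller's open-loop responses to its internal variable and to an observation.

*Step 1: the response to observations converges.* Fix $s<t$. The noises are independent and $\Sigma_\omega\succ0$. By Eq. 15, the coefficient of $\omega_{\tau+s}$ in $d_{\tau+t}$ therefore tends to zero in probability.

The pair $(x,\hat x)$ follows the classical closed loop with the additional control input $d$. Near $\tau$, the gains of that loop tend to $(\bar L,\bar K)$. So, on each fixed window, the linear maps $\Phi_u,\Phi_y$ from $\omega$ to $u,y$ converge in probability to those of the stationary classical loop. The matrix $\Phi_y$ is block triangular with identity diagonal, and $\mu=\Phi_u\Phi_y^{-1}$. Hence

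$$\mu_{\tau+t,\tau+s}\to\bar L\bar M^{t-s-1}\bar K\quad\text{in probability.} \tag{16}$$

*Step 2: the response to the internal variable is tight.* On the noise-free trajectory from $(0,v)$ at time $t$,

$$u_{t+j}=h_t^jv+\sum_{i=0}^{j-1}\mu_{t+j,t+i}Hx_{t+i}. \tag{17}$$

Since $Q,R\succ0$, all squared states and controls on this trajectory are at most a constant times $v^\top\Omega_tv$. Eq. 15 and $\Sigma\succ0$ make $\Omega_{\tau+t}$ tight. Eqs. 16 and 17 then make every $h_{\tau+t}^j$ tight.

From any subsequence we can thus extract one along which the countable array $(h_{\tau+t}^j,\mu_{\tau+t,\tau+s})$ converges in law. By Skorokhod's representation, we may take the convergence to be almost sure. The limit $(\hat h_t^j)$ is stationary in $t$, because the laws of $\tau$ and $\tau+1$ differ by $1/T$ in total variation.

*Step 3: the limit solves the Riccati recursion.* For $N\ge m$, consider the matrix with block rows

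$$\big[\,h_t^j\ \big|\ \mu_{t+j,t-1}\ \cdots\ \mu_{t+j,t-m}\,\big],\qquad 0\le j<N.$$

Its rank is at most $m$, since every block column is a right multiple of the first. The limit at time $\tau+t$ also has rank at most $m$.

By Eq. 16 and (G1), the right part of the limit already has rank $m$. Its column space is that of the stacked matrices $\bar L\bar M^j$. Therefore

$$\hat h_t^j=\bar L\bar M^jP_t\qquad(j\ge0)$$

for a unique matrix $P_t$, and the sequence $(P_t)$ is stationary. The form of $M_t$ in Eq. 2 gives the exact identity

$$h_t^{j+1}=h_{t+1}^j(A+Bh_t^0)-\mu_{t+1+j,t}H.$$

Passing to the limit and using observability yields Eq. 12.

*Step 4: the limit is a minimizer.* By Eq. 17, the trajectory from $(0,v)$ at time $\tau$ converges, in $x$ and $u$ on each fixed window, to that of $(\bar L,\bar K)$ from $(0,P_0v)$. Apply Fatou's lemma on a window, then let its length grow. Along our subsequence,

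$$\mathbb E\operatorname{tr}(\bar\Omega P_0\Sigma P_0^\top)\le\liminf\frac1T\sum_{t=1}^T\operatorname{tr}(\Omega_t\Sigma)\le\kappa. \tag{18}$$

Moreover $\bar\Omega\succ0$. Indeed, a trajectory of zero cost from $(0,v)$ has $x=0$ and $u=0$, so $\bar L\bar M^jv=0$ for all $j$, and $v=0$. Eq. 18 thus gives $\mathbb E\|P_0\|^2<\infty$.

By Lemma 1, $P_t=P_0\in\mathcal P$ almost surely. The trace on the left of Eq. 18 is then at least $\kappa$. Both inequalities are equalities, and $P_0$ is almost surely a minimizer.

The initial subsequence was arbitrary, so $T^{-1}\sum_t\operatorname{tr}(\Omega_t\Sigma)\to\kappa$. Eq. 4 gives $C\ge C^*(0)+\nu T(\kappa-o(1))$. Together with Eq. 14, this proves (a).

**Convergence of the Gains** Along the extracted subsequence, $L_\tau=h_\tau^0\to\bar LP_0$. If $P_0$ is invertible, the stack of $h_{\tau+1}^j$, $0\le j<m$, converges to the injective stack of $\bar L\bar M^jP_0$. Since

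$$h_{\tau+1}^jK_\tau=\mu_{\tau+1+j,\tau}\to\bar L\bar M^j\bar K,$$

we obtain $K_\tau\to P_0^{-1}\bar K$. The probability that $\tau$ violates (b) thus tends to zero along some further subsequence of every subsequence. This proves (b). ∎

### A.4 Proof of Theorem 2(b) and (c)

Fix $\delta\in(0,1/2)$ and put $\Theta=\sqrt{2(1+\nu)}$. Take a 3-SAT formula with $n$ variables and at least one clause, each on three distinct variables. Let $q$ be the number of variables plus clauses. By repeating clauses, assume $q\ge\max(160\Theta,6/\delta)$. Let $b=(1,0,\dots,0)\in\mathbb R^{n+1}$.

#### A.4.1 Encoding a Formula by Hyperplanes

**Lemma 2.** *One can compute in polynomial time $J\le2q^7$ vectors $g_j\in q^{-2}\mathbb Z^{n+1}$, of norm at most $G=5q^5$, with the following properties.*

*(i) If the formula is satisfiable, some $c\in q^{-1}\mathbb Z^{n+1}$ satisfies*

$$0<|b-c|^2\le\frac1q,\qquad \sum_{j=1}^J\frac{|c|^2}{(g_j^\top c)^2}\le\frac4q.$$

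*(ii) Otherwise, every $c\in\mathbb R^{n+1}$ has an index $j$ with $|g_j^\top c|\le2|c|/q$.*

*Proof.* For $a=(a_0,\dots,a_n)$, give the two literals of variable $i$ the values $\pm a_i$. Define $q$ pairs $(f,f')$ of linear forms:

- for each variable, $(2a_i-a_0,\ 2a_i+a_0)$;
- for each clause, $(a_0,\ 3a_0+2\sigma)$, where $\sigma$ is the sum of its literal values.

With $N=q^6$, list the forms $f+(k/N)(f'-f)$ for all pairs and all $k=0,\dots,N$. Call them $f_1,\dots,f_J$. Each has norm below 5, and each difference $f'-f$ has norm at most 4. Let $\Delta=\operatorname{diag}(1,q,\dots,q)$ and define $g_j^\top c=q^4f_j(\Delta c)$.

For (i), encode a satisfying assignment by $a_0=1$ and $a_i=\pm1$, and put $c=\Delta^{-1}a$. In every pair, the two values have the same sign and modulus at least one. Thus $|g_j^\top c|\ge q^4$ for all $j$. Also $|b-c|^2=n/q^2$ and $|c|^2\le2$, which gives both bounds.

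For (ii), put $a=\Delta c$. Suppose every pair had $f(a)f'(a)>0$. Then $a_0\ne0$, and we may rescale to $a_0=1$. The variable pairs give $|a_i|>1/2$. The assignment given by the signs falsifies some clause, and there $3+2\sigma<0$. This is a contradiction.

Some pair therefore has a convex combination that vanishes at $a$. The nearest listed form satisfies $|f_j(a)|\le2|a|/N\le2q|c|/N$, which proves (ii). ∎

#### A.4.2 The Control Task

The state consists of a scalar $o$ and layers $s^0,\dots,s^J\in\mathbb R^{n+1}$. The controls are scalars $r,v^1,\dots,v^J$. Put $\beta=q^{21}$, $w_0=1$, and $w_j=\beta^{j+1}$ for $j\ge1$. The dynamics are

$$\begin{aligned}
o_{t+1}&=b^\top s_t^0-r_t+\xi_t^o,\\
s_{t+1}^{j-1}&=s_t^j+w_jg_jv_t^j+\xi_t^{j-1}\qquad(1\le j\le J),\\
s_{t+1}^J&=\xi_t^J.
\end{aligned} \tag{19}$$

The noise blocks are independent, with variance $\beta^{-2}$ for $\xi^o$ and covariance $w_j^2I$ for $\xi^j$. We take $\Sigma=\Sigma_\xi$ and $y_t=x_t$. The cost per step is $o_t^2+\sum_j(v_t^j)^2$, and the horizon is any $T\ge qJ+1$. Blocks of $z$ and $\eta$ carry the same superscripts as those of $\xi$.

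The matrix $A$ is nilpotent. Rescale $x$, $y$ and $z$ together by $o\mapsto\beta o$ and $s^j\mapsto s^j/w_j$. This gives an equivalent task with $H=\Sigma=\Sigma_\xi=I$. Since $w_j/w_{j-1}\le\beta^2$, its entries are ratios of polynomially bounded integers. We calculate in the coordinates of Eq. 19.

Whatever the gains, $o_t$ contains $\xi_{t-1}^o$ and, for $t\ge2$, $b^\top\xi_{t-2}^0$. Neither is observed in time to be cancelled. The classical solution uses $K=A$, $r=b^\top z^0$ and $v^j=0$. It gives

$$o_t=\xi_{t-1}^o+b^\top(\xi_{t-2}^0-\eta_{t-2}^0)\qquad(t\ge2).$$

Consequently,

$$C^*(0)=T\beta^{-2}+T-1,\qquad C^\circ(\nu)=C^*(0)+\nu(T-1). \tag{20}$$

#### A.4.3 Satisfiable Formulas

Take $c$ from Lemma 2(i), and let $\ell=b-c\ne0$. Use the constant control gains

$$r_t=\ell^\top z_t^0,\qquad v_t^j=-\frac{c^\top z_t^j}{w_jg_j^\top c}.$$

Let the only nonzero block of $K$ be $\ell b^\top/|\ell|^2$, mapping the innovation in layer 1 into layer 0. Both $A+BL$ and $A-K$ are strictly block triangular, so the closed loop is nilpotent.

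By construction, $c^\top(z_t^j+w_jg_jv_t^j)=0$. Hence $c^\top z_{t+1}^j=c^\top\eta_t^j$ for $j\ge1$, and

$$\mathbb E(v_t^j)^2=\frac{\nu|c|^2}{(g_j^\top c)^2}\qquad(t\ge1).$$

The same identity for $j=1$ gives

$$r_{t+1}=b^\top(z_t^1+w_1g_1v_t^1)+b^\top(s_t^1-z_t^1)+\ell^\top\eta_t^0=b^\top(s_{t+1}^0-\xi_t^0)+\ell^\top\eta_t^0.$$

Thus $o_{t+2}=\xi_{t+1}^o+b^\top\xi_t^0-\ell^\top\eta_t^0$. By Lemma 2(i),

$$C(L,K;\nu)\le C^*(0)+\frac{5\nu T}{q}\le C^*(0)+\delta\nu(T-1). \tag{21}$$

#### A.4.4 Unsatisfiable Formulas

Take arbitrary time-varying gains, and write

$$r_t=\ell_t^oz_t^o+\sum_{h=0}^J(\ell_t^h)^\top z_t^h.$$

For a block $\alpha\in\{o,0,\dots,J\}$, let $\xi^\alpha$ be a sample of its process noise, padded with zeros. Define $X_t^\alpha=\mathbb EV_t(\xi^\alpha,0)$ and $Z_t^\alpha=\mathbb EV_t(0,\xi^\alpha)$. Eq. 4 becomes

$$C=\sum_{t=1}^T\sum_\alpha(X_t^\alpha+\nu Z_t^\alpha).$$

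Always $X_t^o\ge\beta^{-2}$. For $t<T$, the cost of $o_{t+1}$ alone shows

$$X_t^0\ge1,\qquad Z_t^o\ge\beta^{-2}(\ell_t^o)^2,\qquad Z_t^h\ge w_h^2|\ell_t^h|^2. \tag{22}$$

For $J<t<T$, put

$$\pi_t=\nu Z_t^o+\nu\sum_{h=1}^JZ_t^h+\sum_{j=1}^J\big(X_{t-j}^j+\nu Z_{t-j}^j\big).$$

Each term of $C$ occurs at most twice in $\sum_t\pi_t$, and the terms $X^o,X^0,Z^0$ do not occur. Therefore

$$C\ge C^*(0)+\sum_{J<t<T}\Big(\nu|\ell_t^0|^2+\frac{\pi_t}2\Big). \tag{23}$$

We show that each summand is at least $\nu(1-2/q)$. This is immediate if $\pi_t\ge2\nu$, so assume $\pi_t<2\nu$. Eq. 22 gives

$$|\ell_t^o|\le\sqrt2\,\beta,\qquad |\ell_t^h|\le\sqrt2/w_h\quad(h\ge1). \tag{24}$$

Put $c=b-\ell_t^0$. It suffices to prove $|c|\le1/q$. Assume $c\ne0$, and choose $j$ from Lemma 2(ii).

Let $\zeta$ equal $w_jc/|c|$ in layer $j$ and zero elsewhere. Consider the noise-free trajectory from $(x,z)=(\zeta,\zeta)$ at time $t-j$. On it $z=x$ at all times, so the filter gains have no effect.

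Because $V_{t-j}$ is a positive semidefinite quadratic form,

$$V_{t-j}(\zeta,\zeta)\le(1+1/\nu)\big(V_{t-j}(\zeta,0)+\nu V_{t-j}(0,\zeta)\big)\le(1+1/\nu)\pi_t\le\Theta^2.$$

The second inequality holds because the value of such a form on a unit vector is at most its trace. Thus every value of $o$ and of each $v^i$ on this trajectory has modulus at most $\Theta$.

Unrolling Eq. 19 gives

$$s_t^0=w_j\frac c{|c|}+\sum_{i=1}^jw_ig_iv_{t-i}^i,\qquad s_t^h=\sum_{i=1}^{\min(j,J-h)}w_{h+i}g_{h+i}v_{t-i}^{h+i}\quad(h\ge1).$$

For $i<j$ we have $w_i\le w_j/\beta$. Also $J^2G/\beta\le20/q^2$ and $q\ge160\Theta$. The choice of $j$ therefore yields

$$c^\top s_t^0\ge w_j|c|\Big(1-\frac{2\Theta}q-\frac{JG\Theta}\beta\Big)\ge\frac{w_j|c|}2. \tag{25}$$

On the other hand, the first line of Eq. 19 with $z=x$ reads

$$c^\top s_t^0=o_{t+1}+\ell_t^oo_t+\sum_{h=1}^J(\ell_t^h)^\top s_t^h.$$

For $h\ge1$ and $i\le j$, we have $w_{h+i}/w_h=\beta^i\le w_j/\beta$. Using Eq. 24 and $w_j\ge\beta^2$,

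$$c^\top s_t^0\le\Theta+\sqrt2\,\beta\Theta+\sqrt2\,J^2G\Theta\frac{w_j}\beta\le4J^2G\Theta\frac{w_j}\beta\le\frac{80\Theta w_j}{q^2}. \tag{26}$$

Eqs. 25 and 26 give $|c|\le160\Theta/q^2\le1/q$, as required. Since $T-1\ge qJ$, Eq. 23 shows that all gains satisfy

$$C\ge C^*(0)+\nu(1-2/q)(T-1-J)\ge C^*(0)+(1-\delta)\nu(T-1). \tag{27}$$

#### A.4.5 Completing the Reduction

By Eq. 20, $T-1\le C^*(0)\le(1+\delta)(T-1)$. The ratio of the bounds in Eqs. 27 and 21 is therefore at least

$$\frac{1+(1-\delta)\nu}{1+\delta+\delta\nu}.$$

For small $\delta$, this exceeds any given $\gamma<1+\nu$. The cost of rational gains can be evaluated exactly in polynomial time by propagating second moments. Either form of approximation in (b) would thus decide 3-SAT.

For (c), choose $\delta$ with $\theta(1-\delta)>\delta$. On a satisfiable formula, the required gains improve on $C^\circ(\nu)$ by at least $\theta(1-\delta)\nu(T-1)$. On an unsatisfiable formula, no gains improve on it by more than $\delta\nu(T-1)$. This again decides 3-SAT.

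With $T=qJ+1$, all numbers in the rescaled task are polynomially bounded, so the hardness is strong. The gains in Eq. 21 are constant, so both arguments also apply when only constant gains are allowed. ∎

**Regular Tasks** Add $\epsilon I$, with $0<\epsilon\le1$, to $Q$, $R$ and $\Sigma_\omega$ in the rescaled task. The task becomes regular. The cost of every gain sequence can only increase, so the numerical lower bound in Eq. 27 remains valid. The gains of Appendix A.4.3 have polynomial bit length and a nilpotent closed loop, so their cost increases by at most $\epsilon T2^{\operatorname{poly}(q)}$. An $\epsilon$ of polynomial bit length therefore preserves the gap needed for (b).
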